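\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\title{\LARGE \bf
An Entropy Proof of the Stability Condition for\\ Epidemics over Randomly Switched Networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newenvironment{proofof}[1]{\par\noindent\hspace{2em}{\itshape Proof of #1: }}{\hspace*{\fill}$\blacksquare$\par\smallskip}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

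\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the $N$-intertwined epidemic model with homogeneous rates
over an undirected network, switched by a finite Markov process with a
unique stationary distribution. For networks with independent edges,
Ogura and Preciado gave a sufficient condition for almost sure
extinction that involves one eigenvalue of the mean adjacency matrix.
Their proof rests on the matrix Bernstein inequality. We give a short
proof that needs no matrix concentration or trace inequality. We weight
the probability space by the squared coordinates of a top eigenvector,
observe that the resulting relative entropies add up to at most
$\log n$ for a network of $n$ agents, and apply the Cauchy--Schwarz
inequality. The argument only requires the edges at each single vertex
to be independent in the stationary graph. It also extends to edge
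weights in $[0,1]$.
\end{abstract}

\section{Introduction}

Whether an infection disappears from a network is largely a spectral
question. In the $N$-intertwined model~\cite{VanMieghem2009} over a
fixed undirected graph, the infection dies out when the largest
adjacency eigenvalue is smaller than the ratio of the curing rate to
the infection rate. Ogura and Preciado~\cite{Ogura2015} obtained a
counterpart of this fact for graphs whose edges are switched
independently by a Markov process. In their main theorem the adjacency
matrix is replaced by its stationary mean, and a margin depending on
the variances of the edges is added. They later treated heterogeneous
rates and more general switching~\cite{Ogura2016}.

The substance of that theorem is an upper bound on the expected largest
eigenvalue of a random graph. In~\cite{Ogura2015} it is derived from a
tail estimate of Chung and Radcliffe~\cite{Chung2011}, which is an
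instance of the matrix Bernstein
inequality~\cite{Oliveira2009,Tropp2012}. The standard proof of this
inequality depends on Lieb's concavity theorem (see the recent
survey~\cite{Tropp2026}). Other approaches to matrix concentration use
the Golden--Thompson inequality~\cite{Oliveira2009}, exchangeable pairs
with trace inequalities~\cite{Mackey2014}, or, with larger constants,
symmetrization and a matrix Khintchine inequality~\cite{Tropp2016}.
Estimates that are sharper in many regimes come from counting
walks~\cite{Lu2013,Bandeira2016}.

This paper proves the main theorem of~\cite{Ogura2015}, with its
original constants, by a scalar argument. The only fact about
eigenvalues that we use is the Rayleigh quotient formula. The argument
exploits the nonnegativity of the adjacency matrix~$A$: for any random
vector~$x$, it allows us to bound $E[A_{ij}x_ix_j]$ by the geometric
mean of $E[A_{ij}x_i^2]$ and $E[A_{ij}x_j^2]$. Each of these involves
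one coordinate only. If $x$ is a unit vector, its squared coordinates
select one of $n$ vertices at random, and such a selection carries at
most $\log n$ units of information about the graph.

The ingredients have precedents. Russo and Zou~\cite{Russo2015} bound
the bias of a selected statistic by the information in the selection
(see also~\cite{Jiao2017}). Our Lemma~\ref{lem:entropy} is this kind of
information bound, combined with the classical superadditivity of
relative entropy with respect to a product
measure~\cite{Boucheron2013}. The scalar
inequality~\eqref{eq:okamoto} is a variant of Okamoto's square root
bound for binomial tails~\cite{Okamoto1959}. The passage from the
eigenvalue to the dynamics is the standard matrix measure argument,
also used in~\cite{Ogura2015}. What we add is the combination of these
tools in Proposition~\ref{prop:eig}, which we have not found in the
literature.

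The rest of the paper proceeds as follows. Section~\ref{sec:model}
recalls the model. Section~\ref{sec:main} states the stability
condition and contains its entire proof. Section~\ref{sec:examples}
gives two examples, and Section~\ref{sec:weights} treats weighted
networks.

\subsection{Mathematical Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm. The largest eigenvalue
of a real symmetric matrix~$M$ is
$\lmax(M)=\max_{\norm{x}=1}x^\top Mx$. Logarithms are natural, and
$0\log 0=0$. Sums over $i$ and $j$ run over $\{1,\dotsc,n\}$.

Let $\sigma$ be a time-homogeneous Markov process in continuous time,
with finitely many states and a unique stationary distribution~$\pi$.
We use two textbook facts, valid for every initial state. The law of
$\sigma(t)$ converges to~$\pi$ and, for every real function~$g$ on the
states,
\begin{equation}\label{eq:ergodic}
\lim_{t\to\infty}\frac1t\int_0^t g(\sigma(\tau))\,d\tau=\sum_k\pi_kg(k)
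\end{equation}
with probability one. These are \cite[Theorems~3.6.2
and~3.8.1]{Norris1997}, applied to the unique closed class, which
$\sigma$ enters in finite time almost surely.

\section{The Switched Epidemic Model}\label{sec:model}

Let $\mathcal G_1,\dotsc,\mathcal G_N$ be undirected graphs without
loops on $\{1,\dotsc,n\}$, with adjacency matrices
$A_{\mathcal G_1},\dotsc,A_{\mathcal G_N}$. Let $\sigma$ be a
time-homogeneous Markov process on $\{1,\dotsc,N\}$. For an infection
rate $\beta>0$ and a curing rate $\delta>0$, the switched
$N$-intertwined model of~\cite{Ogura2015} is
\begin{equation}\label{eq:Sigma}
\Sigma\colon\ \frac{dp}{dt}
=(\beta A_{\mathcal G_{\sigma(t)}}-\delta I)p
-\beta PA_{\mathcal G_{\sigma(t)}}p,
\end{equation}
where $p$ is the vector of infection probabilities and
$P=\diag(p_1,\dotsc,p_n)$. On the cube $[0,1]^n$, the $i$th component
of the vector field is nonnegative where $p_i=0$ and negative where
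$p_i=1$. Solutions starting in the cube therefore remain in it.

\begin{definition}
The system $\Sigma$ is {\it almost surely stable} if $p(t)\to0$ with
probability one, whatever the initial values $p(0)\in[0,1]^n$ and
$\sigma(0)$.
\end{definition}

\begin{definition}
The network has {\it independent edges} if the entries of
$A_{\mathcal G_{\sigma(\cdot)}}$ below the diagonal are independent
stochastic processes.
\end{definition}

\section{Stability over Networks with Independent Edges}\label{sec:main}

\subsection{Stability Condition}

We work under the following hypothesis.

\begin{assumption}\label{assm:rows}
The process $\sigma$ has a unique stationary distribution~$\pi$.
Moreover, if $A$ denotes the random matrix that equals
$A_{\mathcal G_k}$ with probability~$\pi_k$, then for each~$i$ the
entries $A_{i1},\dotsc,A_{in}$ are independent.
\end{assumption}

When $\pi$ is unique, independent edges imply this assumption. Indeed,
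the joint law of the edges at time~$t$ is then a product measure, and
so is its limit as $t\to\infty$. Define
\begin{equation}\label{eq:Delta}
\bar A=E[A],\quad v_{ij}=\sqrt{\Var(A_{ij})},\quad
\Delta=\max_i\sum_jv_{ij}^2.
\end{equation}
For unweighted graphs we have $v_{ij}^2=\bar A_{ij}(1-\bar A_{ij})$, so
$\Delta$ is the constant used in~\cite{Ogura2015}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assm:rows}, $\Sigma$ is almost surely stable if
\begin{equation}\label{eq:new}
\lmax(\bar A)+\sqrt{2\Delta\log n}+\tfrac12\log n<\delta/\beta.
\end{equation}
\end{theorem}

The main theorem of~\cite{Ogura2015} is a consequence. As in that
paper, we take $\Delta>0$ so that the function $f$ below is defined at
$s=0$.

\begin{corollary}[Ogura and Preciado]\label{cor:OP}
Suppose that the network has independent edges, that $\sigma$ has a
unique stationary distribution, and that $\Delta>0$. Let
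\begin{equation}\label{eq:f}
f(s)=s+2n^2\exp\left(-\frac{3s^2}{2s+6\Delta}\right).
\end{equation}
Then $\Sigma$ is almost surely stable if
\begin{equation}\label{eq:OP}
\lmax(\bar A)+\min_{s\geq0}f(s)<\delta/\beta.
\end{equation}
\end{corollary}

\begin{remark}
For fully independent edges, the expectation form of the matrix
Bernstein inequality~\cite[Theorem~6.6.1]{Tropp2015} would give
\eqref{eq:new} with $1/3$ in place of $1/2$. Thus we claim no new
threshold in that case. The gain lies in the proof and in the weaker
independence assumption.
\end{remark}

\subsection{Proofs}

We regard $A$ as a random matrix on the finite set
$\{k\colon\pi_k>0\}$. At each outcome choose a unit vector $x$ with
$x^\top Ax=\lmax(A)$, and put
\begin{equation}\label{eq:r}
y_i=\sqrt{E[x_i^2]},\qquad r_{ij}=\frac{E[x_i^2\mid A_{ij}]}{y_i^2},
\end{equation}
with $r_{ij}=1$ if $y_i=0$. Then $y$ is a deterministic unit vector,
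and $r_{ij}$ is a nonnegative function of $A_{ij}$ with mean one. It
describes how the law of $A_{ij}$ changes when outcomes are weighted
by~$x_i^2$. The relative entropy of this change is
$D_{ij}=E[r_{ij}\log r_{ij}]\geq0$. The next lemma is the only place
where independence enters the eigenvalue bound.

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{assm:rows}, $\sum_{i,j}y_i^2D_{ij}\leq\log n$.
\end{lemma}

\begin{proof}
Let $Z_i=\prod_jr_{ij}$. The factors are independent, so $E[Z_i]=1$.
They are positive wherever $x_i\neq0$, and below we read terms with
$x_i=0$ as zero. Conditioning on $A_{ij}$ gives
$E[x_i^2\log r_{ij}]=y_i^2D_{ij}$. Since $\sum_ix_i^2=1$, we obtain
\begin{equation*}
\sum_{i,j}y_i^2D_{ij}=E\Bigl[\sum_ix_i^2\log Z_i\Bigr]
\leq E\Bigl[\log\sum_iZ_i\Bigr]\leq\log n,
\end{equation*}
where the last step is Jensen's inequality.
\end{proof}

\begin{proposition}\label{prop:eig}
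Under Assumption~\ref{assm:rows},
\begin{equation*}
E[\lmax(A)]\leq\lmax(\bar A)+\sqrt{2\Delta\log n}+\tfrac12\log n.
\end{equation*}
\end{proposition}

\begin{proof}
Fix $i$ and $j$, and write $m=\bar A_{ij}$ and $q=E[A_{ij}r_{ij}]$. We
first check that
\begin{equation}\label{eq:okamoto}
\sqrt q\leq\sqrt m+\sqrt{(1-m)D_{ij}/2}.
\end{equation}
We may assume $q>m$. Then $A_{ij}$ is not constant, so $0<m<1$, and
$r_{ij}$ equals $q/m$ if $A_{ij}=1$ and $(1-q)/(1-m)$ otherwise.
Because $q-t\geq2\sqrt t(\sqrt q-\sqrt t)$, it follows that
\begin{align*}
D_{ij}&=q\log\frac qm+(1-q)\log\frac{1-q}{1-m}
=\int_m^q\frac{q-t}{t(1-t)}\,dt\\
&\geq\frac{2}{1-m}\int_m^q\frac{\sqrt q-\sqrt t}{\sqrt t}\,dt
=\frac{2(\sqrt q-\sqrt m)^2}{1-m},
\end{align*}
which is \eqref{eq:okamoto}.

Now let $h_{ij}=y_i\sqrt{D_{ij}/2}$. Since $E[A_{ij}x_i^2]=y_i^2q$,
inequality~\eqref{eq:okamoto} says that
\begin{equation*}
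E[A_{ij}x_i^2]^{1/2}\leq\sqrt m\,y_i+\sqrt{1-m}\,h_{ij}.
\end{equation*}
We multiply this by the same bound with $i$ and $j$ exchanged. As
$A_{ij}=A_{ji}\geq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:edge}
E[A_{ij}x_ix_j]\leq\bar A_{ij}y_iy_j
+v_{ij}(y_jh_{ij}+y_ih_{ji})+h_{ij}h_{ji}.
\end{equation}
Sum over $i$ and $j$. The left side becomes $E[\lmax(A)]$, and the
first term on the right becomes $y^\top\bar Ay\leq\lmax(\bar A)$. We
have $\sum_{i,j}v_{ij}^2y_j^2\leq\Delta$ by \eqref{eq:Delta}, and
$\sum_{i,j}h_{ij}^2\leq\frac12\log n$ by Lemma~\ref{lem:entropy}. By
the Cauchy--Schwarz inequality, the second term therefore contributes
at most $2(\frac12\Delta\log n)^{1/2}$ and the third at most
$\frac12\log n$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
The last term of \eqref{eq:Sigma} has a nonpositive inner product with
$p$, because $p$ is nonnegative. Hence
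\begin{equation*}
\frac{d}{dt}\norm{p}^2
\leq2\bigl(\beta\lmax(A_{\mathcal G_{\sigma(t)}})-\delta\bigr)\norm{p}^2
\end{equation*}
between jumps of $\sigma$, and so
\begin{equation*}
\norm{p(t)}\leq\norm{p(0)}
\exp\int_0^t\bigl(\beta\lmax(A_{\mathcal G_{\sigma(\tau)}})-\delta\bigr)\,d\tau.
\end{equation*}
By \eqref{eq:ergodic}, the integral divided by $t$ converges almost
surely to $\beta E[\lmax(A)]-\delta$. This limit is negative by
Proposition~\ref{prop:eig} and \eqref{eq:new}. Thus $p(t)\to0$ almost
surely.
\end{proofof}

It remains to compare the two margins.

\begin{proofof}{Corollary~\ref{cor:OP}}
Put $L=\log n$ and $b=\sqrt{2\Delta L}$. Since $0<\Delta\leq n/4$, we
have $0<L\leq n$ and $b\leq n$. We show that
\begin{equation}\label{eq:compare}
f(s)\geq b+L\quad\text{for all }s\geq0,
\end{equation}
so that \eqref{eq:OP} implies \eqref{eq:new}. This is clear for
$s\geq b+L$. Let $u(s)=3s^2/(2s+6\Delta)$, an increasing function. If
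$s\leq b$, then $u(s)\leq b^2/(2\Delta)=L$, and $f(s)\geq2n\geq b+L$.
If $b\leq s\leq b+L$, then
\begin{equation*}
u(s)\leq\frac{3L(b+L)^2}{3b^2+2bL+2L^2}\leq\frac{9L}{5},
\end{equation*}
the last inequality being equivalent to $(2b-L)^2\geq0$. Using
$e^z\geq ez$, we get $f(s)\geq b+2e^{L/5}\geq b+L$.
\end{proofof}

\section{Examples}\label{sec:examples}

\subsection{Two Communities}

An example in~\cite{Ogura2015} has independent edges and two
communities of sizes $10^4$ and $10^5$. The stationary edge
probabilities are $0.5$ and $0.3$ inside the respective communities and
$0.1$ between them, so $\Delta\approx2.19\cdot10^4$. The margin
$\min_{s\geq0}f(s)$ computed there by convex programming is about
$983$. The closed-form margin in \eqref{eq:new} is about $719$.

\subsection{Synchronized Contacts}

Partition the possible edges into matchings, that is, into sets of
edges no two of which share a vertex. Switch each matching on and off
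as a whole, using independent irreducible two-state Markov processes.
Edges in the same matching are then perfectly correlated, so the
hypothesis of Corollary~\ref{cor:OP} fails as soon as some matching has
two edges. However, the edges at any one vertex lie in different
matchings. Assumption~\ref{assm:rows} holds, and
Theorem~\ref{thm:main} applies.

\section{Weighted Networks}\label{sec:weights}

The result is extended in~\cite[Section~V]{Ogura2015} to weights
normalized to lie in $[0,1]$. This section, which is not needed for the
results above, recovers that extension. Allow the matrices
$A_{\mathcal G_k}$ to be symmetric with zero diagonal and entries in
$[0,1]$, and denote the resulting system \eqref{eq:Sigma}
by~$\Sigma_w$. We keep the definitions \eqref{eq:Delta}, so that
$\Delta$ is the largest row sum of the variances of the weights.

\begin{theorem}\label{thm:weights}
Under Assumption~\ref{assm:rows}, and with weights in $[0,1]$, the
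system $\Sigma_w$ is almost surely stable if
\begin{equation}\label{eq:weights}
\lmax(\bar A)+\sqrt{2\Delta\log n}+\log n<\delta/\beta.
\end{equation}
In particular, this is the case if $\Delta>0$ and \eqref{eq:OP} holds.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:entropy} and its proof are unchanged, so we only need a
substitute for \eqref{eq:edge}. For $r\geq0$ let
\begin{equation*}
\phi(r)=r\log r-r+1=\int_1^r\frac{r-t}{t}\,dt,
\end{equation*}
so that $E[\phi(r_{ij})]=D_{ij}$. The integral shows, as in the proof
of \eqref{eq:okamoto}, that $\phi(r)\geq2(\sqrt r-1)^2$ for $r\geq1$.
It also shows that $\phi(r)\geq(1-r)^2/2$ for $r\leq1$. Finally,
$\phi(r)\geq(\sqrt r-1)^2$ for every $r$, because
$r\log r\geq2r-2\sqrt r$.

Fix $i$ and $j$, and write $a=A_{ij}$, $m=\bar A_{ij}$, $r=r_{ij}$, and
$r'=r_{ji}$. We claim that
\begin{equation}\label{eq:pointwise}
a(\sqrt r-1)-m(r-1)/2\leq\abs{a-m}\sqrt{\phi(r)/2}.
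\end{equation}
Indeed, $a,m\geq0$ and $\sqrt r-1\leq(r-1)/2$, so the left side is at
most each of $(a-m)(\sqrt r-1)$ and $(a-m)(r-1)/2$. Use the former when
$r\geq1$ and the latter when $r\leq1$. Since $E[r]=1$, taking
expectations in \eqref{eq:pointwise} and applying the Cauchy--Schwarz
inequality yields
\begin{equation*}
E[a(\sqrt r-1)]\leq v_{ij}\sqrt{D_{ij}/2},
\end{equation*}
and likewise for $r'$. Since $0\leq a\leq1$, the last of the three
bounds on $\phi$ gives
\begin{equation*}
E[a(\sqrt r-1)(\sqrt{r'}-1)]\leq\sqrt{D_{ij}D_{ji}}.
\end{equation*}
Now apply the Cauchy--Schwarz inequality conditionally on $a$, and
expand $\sqrt{rr'}$ in terms of $\sqrt r-1$ and $\sqrt{r'}-1$. With
$h_{ij}=y_i\sqrt{D_{ij}/2}$ as before, we obtain
\begin{align*}
E[A_{ij}x_ix_j]&\leq y_iy_jE\bigl[a\sqrt{rr'}\bigr]\\
&\leq\bar A_{ij}y_iy_j+v_{ij}(y_jh_{ij}+y_ih_{ji})+2h_{ij}h_{ji}.
\end{align*}
This is \eqref{eq:edge} with its last term doubled. The summation in
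Proposition~\ref{prop:eig} therefore bounds $E[\lmax(A)]$ by the left
side of \eqref{eq:weights}, and stability follows as in the proof of
Theorem~\ref{thm:main}. The final assertion follows from
\eqref{eq:compare}, whose proof used only $0<\Delta\leq n/4$.
\end{proof}

\section{Conclusion}

We derived the stability condition of Ogura and Preciado, and its
version for weights in $[0,1]$, from Jensen's inequality, the
Cauchy--Schwarz inequality, elementary scalar estimates, and the
ergodic theorem for finite Markov processes. Independence was needed
only to compute the mean of a product along one row of the stationary
adjacency matrix. For this reason the condition remains valid when the
edges are independent at each vertex but dependent across the network.

\begin{thebibliography}{99}

\bibitem{VanMieghem2009}
P.~Van~Mieghem, J.~Omic, and R.~Kooij, ``Virus spread in networks,''
\emph{IEEE/ACM Trans. Netw.}, vol.~17, pp.~1--14, 2009.

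\bibitem{Ogura2015}
M.~Ogura and V.~M. Preciado, ``Disease spread over randomly switched
large-scale networks,'' arXiv:1501.04260, 2015.

\bibitem{Ogura2016}
M.~Ogura and V.~M. Preciado, ``Stability of spreading processes over
time-varying large-scale networks,'' arXiv:1507.07017, 2015.

\bibitem{Chung2011}
F.~Chung and M.~Radcliffe, ``On the spectra of general random graphs,''
\emph{Electron. J. Combin.}, vol.~18, no.~1, P215, 2011.

\bibitem{Oliveira2009}
R.~I. Oliveira, ``Concentration of the adjacency matrix and of the
Laplacian in random graphs with independent edges,'' arXiv:0911.0600,
2009.

\bibitem{Tropp2012}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,''
\emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.

\bibitem{Tropp2026}
J.~A. Tropp, ``Applied random matrix theory,'' arXiv:2604.27119, 2026.

\bibitem{Mackey2014}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp,
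``Matrix concentration inequalities via the method of exchangeable
pairs,'' \emph{Ann. Probab.}, vol.~42, pp.~906--945, 2014.

\bibitem{Tropp2016}
J.~A. Tropp, ``The expected norm of a sum of independent random
matrices: An elementary approach,'' arXiv:1506.04711, 2015.

\bibitem{Lu2013}
L.~Lu and X.~Peng, ``Spectra of edge-independent random graphs,''
\emph{Electron. J. Combin.}, vol.~20, no.~4, P27, 2013.

\bibitem{Bandeira2016}
A.~S. Bandeira and R.~van Handel, ``Sharp nonasymptotic bounds on the
norm of random matrices with independent entries,'' \emph{Ann.
Probab.}, vol.~44, pp.~2479--2506, 2016.

\bibitem{Russo2015}
D.~Russo and J.~Zou, ``How much does your data exploration overfit?
Controlling bias via information usage,'' arXiv:1511.05219, 2015.

\bibitem{Jiao2017}
J.~Jiao, Y.~Han, and T.~Weissman, ``Generalizations of maximal
inequalities to arbitrary selection rules,'' arXiv:1708.09041, 2017.

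\bibitem{Boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
Inequalities: A Nonasymptotic Theory of Independence}. Oxford
University Press, 2013.

\bibitem{Okamoto1959}
M.~Okamoto, ``Some inequalities relating to the partial sum of binomial
probabilities,'' \emph{Ann. Inst. Statist. Math.}, vol.~10, pp.~29--35,
1959.

\bibitem{Norris1997}
J.~R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem{Tropp2015}
J.~A. Tropp, ``An introduction to matrix concentration inequalities,''
\emph{Found. Trends Mach. Learn.}, vol.~8, pp.~1--230, 2015.

\end{thebibliography}

\end{document}
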